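\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Weight selection for deep residual networks]{Weight decay selects the true weights of infinitely wide and deep residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the learning problem for the model of Liu and Markowich, in which a residual network is continuous in both width and depth. We prove that a generic network is selected by its Tikhonov norm: any sequence of networks whose outputs converge to its output, and whose $L^2$ norms are asymptotically no larger, converges to it strongly in $L^2$. For the hyperbolic tangent and the logistic function, one scalar output suffices. For the softplus, and for the ReLU with weights normalized along the depth, the terminal state is observed. The weights need be neither small nor regular. Consequently, finite residual networks fitted to noisy data with slowly vanishing weight decay recover the true weights, biases and hidden states as width, depth and sample size tend to infinity at arbitrary relative speeds. An example shows that a bound on the norm cannot replace its minimization.
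\end{abstract}
\maketitle

\section{Introduction}
A residual network transforms its input by a long sequence of small corrections, which suggests describing it by a differential equation in the depth \cite{E,HR}. Liu and Markowich \cite{LM} let the width tend to infinity as well. They arrived at
\begin{equation}\label{pde}
\partial_t f(y,t)=\sigma\Big(a(y,t)+\int_Y b(y,z,t)f(z,t)\,dz\Big),\qquad f(\cdot,0)=x,
\end{equation}
where $y\in Y$ labels the neurons and $t\in(0,T)$ the layers. (We reverse their sign of $b$.) They posed learning as the inverse problem of finding $\theta=(a,b)$ from input--output data, and considered the Tikhonov regularizer
\[
R(\theta)=\int_0^T\!\!\int_Y a^2\,dy\,dt+\int_0^T\!\!\int_{Y\times Y} b^2\,dy\,dz\,dt .
\]
In machine learning this penalty is called weight decay.

The limit theorems of \cite{LM} assume that the discrete weights converge. The weights of a trained network, however, come out of a minimization, and the penalty ties neither a layer to the next one nor a neuron to its neighbor. It is therefore unclear whether trained networks have a limit of the form \eqref{pde}. Even if the data are generated by \eqref{pde}, the learned coefficients might be unrelated to the true ones.

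We settle both questions for data generated by a generic network $\theta$. Write $O_\theta$ for its input--output map. Our main result, Theorem \ref{main}, is the selection principle
\begin{equation}\label{informal}
O_{\theta_k}\to O_\theta\ \text{ pointwise},\quad \limsup_k R(\theta_k)\le R(\theta)
\quad\Longrightarrow\quad \theta_k\to\theta\ \text{ in }L^2 .
\end{equation}
Thus a generic network, however large its weights, is the unique cheapest way to compute its own function, even among limits of networks. Theorem \ref{learn} deduces that regularized training of finite networks recovers $\theta$ in the joint limit of width, depth and sample size.

Injectivity of $\theta\mapsto O_\theta$ would not give \eqref{informal}. Bounded sequences in $L^2$ can oscillate. Oscillation in depth creates new activation functions, and oscillation in width creates hidden channels which the weak limit does not see. Proposition \ref{fail} gives a bounded sequence whose outputs converge to those of $\theta$ while all its weights are twice the true ones. We have to compare $\theta$ with every limit of this kind.

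The proof has three steps. We first use inputs that saturate almost all of the network, and find that each unit of $\theta$ must be imitated by a mixture of parallel units. A variance identity then shows that every nontrivial mixture costs more than the unit it imitates. Finally, the interactions between the units force each of them into its correct neuron and layer.

\subsection{Discrete neural networks}
A network of width $N$ and depth $L$ is the recursion
\begin{equation}\label{disc}
z_{l+1}=z_l+\tau\,\sigma\big(a_l+N^{-1}B_lz_l\big),\qquad l=0,\dots,L-1,\quad \tau=T/L,
\end{equation}
with $z_l,a_l\in\R^N$ and $B_l\in\R^{N\times N}$. As in \cite{LM}, we identify the coefficients with step functions on the uniform grid of $Y\times Y\times(0,T)$, where $Y=(0,1)$. The vector $z_0$ consists of the cell averages of the input $x$. Then
\[
R=\tau\sum_l\big(N^{-1}|a_l|^2+|N^{-1}B_l|_{\rm Frob}^2\big),
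\]
which contains no differences between layers or neurons.

\subsection{Organization}
Section 2 fixes the model and shows that our hypothesis on $\theta$ is generic. Section 3 proves the selection principle. Section 4 applies it to the learning problem and describes the limits of the result.

\subsection{Related work}
Markowich and Portaro \cite{MP} extend \cite{LM} to several data. They obtain minimizers over strongly compact sets of controls, and point out the difficulty of dropping compactness. At fixed width, Thorpe and van Gennip \cite{TG} prove convergence of minimizers as the depth grows, using a penalty on differences of consecutive layers. Marion et al.\ \cite{MWSB} show that gradient flow preserves a continuum structure present at initialization. Joint limits of the training dynamics are studied in \cite{CCM}. Experiments show that trained weights need not follow the scaling of a differential equation \cite{CCRX}. These works do not address recovery of the weights that generated the data.

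For finite networks, identifiability is known from Sussmann \cite{Su}, Fefferman \cite{Fe}, and Vla\v ci\'c and B\"olcskei \cite{VB}; see \cite{DMK} for polynomial residual networks. These theorems compare finite networks with identical outputs.

The least norm needed to represent a function was computed for one hidden ReLU layer in \cite{SESS,OWSS}. Akiyama and Suzuki \cite{AS} recover such a shallow network by regularized training. For large depth, Jacot obtains asymptotics \cite{Ja1} and bounds in terms of circuit size \cite{Ja2} for related costs. We know of no earlier recovery theorem for weight decay at unbounded width and depth.

We borrow two ideas. The measure representing a shallow network can be read off from a Radon-type transform \cite{OWSS}, and strict convexity can turn weak convergence into strong convergence \cite{Vi}. Section 4 follows the usual scheme of Tikhonov regularization \cite{EKN}, with \eqref{informal} replacing the weak closedness assumed there, which fails for \eqref{pde}.

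\section{Mathematical formulation}
\subsection{The forward problem}
Let $Y=(0,1)$ and $H=L^2(Y)$, with inner product $\ip{\cdot}{\cdot}$, norm $|\cdot|$ and a fixed orthonormal basis $(e_j)$. We use the same notation in $\R\times H$. A point $p=(y_p,t_p)$ of $P=Y\times(0,T)$ is called a \emph{unit}. Its parameters are
\[
\theta_p=(a_p,b_p)=\big(a(y_p,t_p),\,b(y_p,\cdot,t_p)\big)\in\R\times H .
\]
The parameter space is $\Theta=L^2(P;\R\times H)$. We write $\|\cdot\|$ for $L^2$ norms over $P$, so that $R(\theta)=\|\theta\|^2$.

Put $[t]=\tau\lfloor t/\tau\rfloor$ for $\tau>0$, and $[t]=t$ for $\tau=0$. For $x\in H$ let $\zeta=\zeta_\theta^\tau(\cdot\,;x)\in C([0,T];H)$ solve
\begin{equation}\label{fw}
\zeta(y,t)=\int_0^t\sigma(u(y,s))\,ds,\qquad u(p)=a_p+\ip{b_p}{x+\zeta([t_p])} .
\end{equation}
For $\tau=0$ we omit the superscript, and $f=x+\zeta$ is the solution of \eqref{pde}. It exists and is unique for Lipschitz $\sigma$ \cite[Theorem 3.1]{LM}. For step coefficients and $\tau=T/L$ we recover \eqref{disc}, with $\zeta(l\tau)=z_l-z_0$. Define
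\[
\B:H\to L^2(P),\qquad (\B x)(p)=\ip{b_p}{x}.
\]

\begin{lem}\label{est}
Let $\sigma$ be Lipschitz and $\|\theta\|,\|\vartheta\|\le M$. For all $t$ and $\tau$,
\begin{align}
|\zeta^\tau_\theta(t;x)-\zeta^\tau_\theta(t;\tilde x)|&\le (e^{C\|\theta\|}-1)|x-\tilde x|,\label{e1}\\
|\zeta_\theta^\tau(t;x)|+\|\sigma(u)\|&\le C_M\|\sigma(a+\B x)\|,\label{e2}\\
|\zeta^\tau_\vartheta(t;x)-\zeta_\theta(t;x)|&\le C_M(1+|x|)(\|\vartheta-\theta\|+\tau).\label{e3}
\end{align}
Here $C$ depends only on $\sigma$ and $T$, and $C_M$ also on $M$.
\end{lem}
\begin{proof}
Each estimate follows from Gronwall's inequality for the running supremum of the $H$ norm on the left, since $\int_0^T\|b(\cdot,\cdot,t)\|_{L^2(Y\times Y)}dt\le\sqrt T\|\theta\|$. For \eqref{e2}, use $|\sigma(u(p))|\le|\sigma(a+\B x)(p)|+C|b_p||\zeta([t_p])|$. For \eqref{e3}, note that $\zeta(t)-\zeta([t])$ has norm at most $\tau\|\sigma(u)\|$ in $L^2(0,T;H)$.
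\end{proof}

\subsection{The activation function and the output}
Let $\eta$ be a real random variable with mean zero and finite variance $V\ge0$. We denote its law by $\mathbb P$.

\medskip
\noindent{\bf Assumption 1.} One of the following cases holds.
\begin{itemize}
\item \emph{Sigmoid case.} The function $\sigma(s)=\sigma_-+(\sigma_+-\sigma_-)\mathbb P(\eta\le s)$ is Lipschitz and strictly increasing. The output is the number
\[
O^\tau_\theta(x)=\ip{1}{\zeta^\tau_\theta(T;x)} .
\]
\item \emph{Rectifier case.} We have $\sigma(s)=\E(s-\eta)^+$. The output is
\[
O^\tau_\theta(x)=\zeta^\tau_\theta(T;x)\in H .
\]
\end{itemize}

The first case contains $\tanh$ and the logistic function. Since $x$ is known, it amounts to observing only the average of the last layer. The second contains the ReLU ($V=0$) and the softplus $\log(1+e^s)$. It amounts to observing the terminal state, as in \cite[Section 4]{LM}.

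\subsection{Nondegenerate weights}
The next assumption concerns only the network that generates the data. Its competitors are arbitrary.

\medskip
\noindent{\bf Assumption 2.} The parameter $\theta\in\Theta$ satisfies:
\begin{itemize}
\item[$(N_1)$] $\B$ has dense range in $L^2(P)$.
\item[$(N_2)$] For each $t<T$, if $\B x=0$ a.e.\ on $Y\times(t,T)$, then $x=0$.
\item[$(N_3)$] If $\sigma$ is the ReLU, then $|\theta_p|=\varrho(y_p)$ a.e.\ for some function $\varrho$.
\end{itemize}

Condition $(N_2)$ is used only in the sigmoid case. Some normalization such as $(N_3)$ is needed for the ReLU, because by homogeneity a change of the variable $t$ alters $R$ but not the output.

\begin{prop}\label{gen}
The kernels satisfying $(N_1)$ and $(N_2)$ form a dense $G_\delta$ subset of $L^2(P;H)$. The Gaussian kernel
\[
b_p=\sum_{i,j}\alpha_i\beta_j\,g_{ij}\,\varphi_i(p)\,e_j
\]
belongs to it almost surely. Here $(\varphi_i)$ is an orthonormal basis of $L^2(P)$, the sequences $\alpha,\beta\in\ell^2$ are positive, and the $g_{ij}$ are independent standard normal variables. The two conditions also define a dense $G_\delta$ subset of the closed set of parameters normalized as in $(N_3)$.
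\end{prop}
\begin{proof}
The vectors $\beta_j^{-1}\B e_j=\sum_i\alpha_ig_{ij}\varphi_i$ are independent, with a common law of full support in $L^2(P)$. They are a.s.\ dense, which gives $(N_1)$.

Fix $t<T$. Choose $\psi_1,\psi_2,\dots$ supported in $Y\times(t,T)$ so that the sequences $(\alpha_i\int\varphi_i\psi_n\,dp)_i$ are orthonormal in $\ell^2$. Then the vectors $\B^*\psi_n$ are independent, with a common law of full support in $H$. They are a.s.\ dense, and a sequence of times $t\uparrow T$ gives $(N_2)$. As the law of $b$ has full support, these kernels are dense.

The two conditions say that countably many operators, each depending continuously on $b$, are injective. The operators that annihilate some vector of the unit ball with $i$-th coordinate of modulus at least $1/n$ form a closed set, by weak compactness. This proves the $G_\delta$ property.

Finally let $|\theta_p|=\varrho(y_p)$. By truncation and a small perturbation we may assume that $\varrho$ is bounded and positive. Choose $\tilde\theta$ close to $\theta$, satisfying $(N_1)$ and $(N_2)$, with $|\tilde a|$ bounded away from zero. Multiplying $\tilde\theta_p$ by the bounded positive factor $\varrho(y_p)/|\tilde\theta_p|$ preserves both conditions. It moves $\tilde\theta$ by at most $\|\tilde\theta-\theta\|$.
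\end{proof}

With cosine bases and rapidly decreasing $\alpha,\beta$, the Gaussian kernels are smooth.

We record two consequences of $(N_1)$. For every measurable $\phi:P\to[-\infty,\infty]$,
\begin{equation}\label{pattern}
\text{there are }x_j\in H\text{ with }\B x_j\to\phi\ \text{ a.e.}
\end{equation}
Indeed, approximate the truncation of $\phi$ at level $j$ to within $2^{-j}$. Applying \eqref{pattern} to the functions $1$, $y_p$ and $t_p$, we find a Borel set $P_0\subset P$ of full measure such that
\begin{equation}\label{noclone}
\text{the vectors }b_p,\ p\in P_0,\text{ are nonzero and no two are parallel.}
\end{equation}

\section{The selection principle}

\begin{thm}\label{main}
Let Assumptions 1 and 2 hold. Let $\theta_k\in\Theta$ and $0\le\tau_k\to0$, and suppose that
\[
|O^{\tau_k}_{\theta_k}(x)-O_\theta(x)|\to0\ \text{ for every }x\in H,\qquad \limsup_k R(\theta_k)\le R(\theta).
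\]
Then $\theta_k\to\theta$ strongly in $\Theta$.
\end{thm}

The proof occupies Sections 3.1--3.5. It suffices to prove convergence along a subsequence. We write $a_k,b_k,u_k,\zeta_k,O_k$ for the objects belonging to $(\theta_k,\tau_k)$, and $O=O_\theta$.

\subsection{The limit measure}
Let
\[
X=\{\omega=(y',t',a',b',r)\in\overline P\times\R\times H\times[0,\infty):\ |b'|\le r\},\qquad \theta'=(a',b').
\]
Measure distances in the variable $b'$ by the norm $\sum_j2^{-j}|\ip{b'}{e_j}|$. Convergence in $X$ then means weak convergence of $b'$ and convergence of the other coordinates. The sets $\{|a'|+r\le C\}$ are compact, and the Borel sets are those of the norm topology.

Let $\Pi_k$ be the image of $dp$ under $p\mapsto(p,a_k(p),b_k(p),|b_k(p)|)$. By Prokhorov's theorem, a subsequence converges narrowly to a measure $\Pi$ of mass $T$. Its $(y',t')$ marginal is Lebesgue measure, and
\begin{equation}\label{budget}
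\int(a'^2+r^2)\,d\Pi\le R(\theta).
\end{equation}
Since second moments are bounded, $\int F\,d\Pi_k\to\int F\,d\Pi$ whenever $F$ is continuous $\Pi$-a.e.\ and $|F|\le C(1+|a'|+r)$. The defect $r^2-|b'|^2$ is the weight spent on hidden channels.

Besides disintegration of measures, we use three standard facts.
\begin{itemize}
\item A finite signed measure on a separable Hilbert space is determined by its characteristic functional.
\item An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.
\item For any finite measure on $H\setminus\{0\}$ there is $w\in H$ with $\ip hw\ne0$ for a.e.\ $h$. By Fubini's theorem, almost every sample of a Gaussian measure of full support has this property.
\end{itemize}
The following identity is the source of the norm inequality.

\begin{lem}\label{mom}
Let $(c',\kappa)$ be a real random pair independent of $\eta$, with $\kappa>0$. Suppose that $(c'-\eta)/\kappa$ has the law of $c-\eta$, where $c\in\R$. Then
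\[
\E[c'/\kappa]=c,\qquad \operatorname{Var}(c'/\kappa)+\E[V/\kappa^2]=V .
\]
In particular, $\E\kappa^{-2}\le1$ if $V>0$, and $c'=c$ a.s.\ if $\kappa\equiv1$.
\end{lem}
\begin{proof}
The variable $(c'-\eta)/\kappa$ has mean $c$ and variance $V$. Given $(c',\kappa)$, it has mean $c'/\kappa$ and variance $V/\kappa^2$.
\end{proof}

\subsection{Matching the units: the sigmoid case}

\begin{lem}\label{dirS}
There are Borel maps $q:X\to P$ and $\kappa:X\to(0,\infty)$ such that $b'=\kappa b_q$ holds $\Pi$-a.e., and the image of $\Pi$ under $q$ is $dp$.
\end{lem}
\begin{proof}
We have $|\zeta_k(t)|\le K:=T\sup|\sigma|$ and $O_k(x)=\int\sigma(u_k)\,dp$. Monotonicity of $\sigma$ gives, in the limit,
\begin{equation}\label{sand1}
\int\sigma(a'+\ip{b'}{x}-Kr)\,d\Pi\le O(x)\le\int\sigma(a'+\ip{b'}{x}+Kr)\,d\Pi .
\end{equation}
The same bounds hold for $\theta$ itself, that is, with $a_p,b_p,|b_p|,dp$ in place of $a',b',r,d\Pi$. By \eqref{pattern} with $\phi=+\infty$ they give $\sup O=T\sigma_+$. Since $\sigma<\sigma_+$ everywhere, the upper bound in \eqref{sand1} forces $\Pi(b'=0)=0$.

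Choose $w$ such that $\ip{b'}w\neq0$ and $\ip{b_p}w\ne0$ almost everywhere. Write $\hat h=h/\ip hw$ and $\epsilon(h)=\sign\ip hw$. Fix $v\in H$, put $x=\Lambda(v-sw)$ in both versions of \eqref{sand1}, and let $\Lambda\to\infty$. For all but countably many $s\in\R$ we obtain
\[
\int\epsilon(b')\sign\big(\ip{\hat b'}v-s\big)\,d\Pi=\int\epsilon(b_p)\sign\big(\ip{\hat b_p}v-s\big)\,dp .
\]
Let $\mu'_\pm$ be the image under $\hat b'$ of $\Pi$ restricted to $\{\epsilon(b')=\pm1\}$. Define $\mu_\pm$ in the same way from $b_p$ and $dp$. Differentiation in $s$ shows that $\mu'_+-\mu'_-$ and $\mu_+-\mu_-$ have the same one-dimensional projections. Hence they are equal.

By \eqref{noclone}, $\mu_+$ and $\mu_-$ are mutually singular. Minimality of the Jordan decomposition gives $\mu'_\pm\ge\mu_\pm$. Both pairs have total mass $T$, so $\mu'_\pm=\mu_\pm$. We define $q\in P_0$ by $\hat b_q=\hat b'$. Then $q$ has the stated image, and $\epsilon(b')=\epsilon(b_q)$ a.e., which means $\kappa>0$.
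\end{proof}

Let $\E_p$ denote expectation under $\Pi$ conditioned on $q=p$.

\begin{prop}\label{matchS}
For a.e.\ $p$ we have $\E_p[\theta'/\kappa]=\theta_p$ and $\E_p\kappa^{-2}\le1$.
\end{prop}
\begin{proof}
Let $\ell\in\{\sigma_-,\sigma_+\}$ and $D=\sigma_+-\sigma_-$. The function $\sigma-\ell$ has one sign and modulus at most $D$. Therefore
\[
|\zeta_k(t)-\ell t|^2\le|\zeta_k(T)-\ell T|^2\le DT\,|O_k(x)-\ell T| .
\]
Thus a nearly extreme output controls all hidden states, including oscillating ones. Set
\[
e(x)=(DT|O(x)-\ell T|)^{1/2},\qquad c'=a'+\ell t'\ip{b'}1,\qquad c_p=a_p+\ell t_p\ip{b_p}1 .
\]
As $\tau_k\to0$, we obtain in the same way as \eqref{sand1}
\begin{equation}\label{sand2}
\int\sigma\big(c'+\kappa\ip{b_q}x-re(x)\big)d\Pi\le O(x)\le\int\sigma\big(c'+\kappa\ip{b_q}x+re(x)\big)d\Pi ,
\end{equation}
together with the corresponding bounds for $\theta$.

Fix $s\in\R$ and a Borel set $A\subset P$. By \eqref{pattern}, choose $x_j$ so that $\B x_j$ tends a.e.\ to $s$ on $A$, and off $A$ to the infinity at which $\sigma$ has the limit $\ell$. By \eqref{sand1} for $\theta$, we have $\limsup|O(x_j)-\ell T|\le D|A|$. Hence $\limsup e(x_j)\le D\sqrt{T|A|}$.

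Now pass to the limit in both versions of \eqref{sand2}. The sets $\{q\notin A\}$ and $P\setminus A$ each contribute $\ell(T-|A|)$. Since $\sigma$ is Lipschitz,
\begin{multline}\label{local}
\Big|\int_{\{q\in A\}}\sigma(c'+\kappa s)\,d\Pi-\int_A\sigma(c_p+s)\,dp\Big|\\
\le C|A|^{1/2}\Big(\int_{\{q\in A\}}r\,d\Pi+\int_A|b_p|\,dp\Big).
\end{multline}
Cutting $A$ into pieces of small measure and summing shows that the left side vanishes. So for a.e.\ $p$,
\[
\E_p\,\sigma(c'+\kappa s)=\sigma(c_p+s)
\]
for all rational $s$, and then for all $s$. This says that $(c'-\eta)/\kappa$ has the law of $c_p-\eta$. Lemma \ref{mom} applies, with $V>0$ because $\sigma$ is continuous. It gives $\E_p\kappa^{-2}\le1$ and
\[
\E_p[a'/\kappa]-a_p=\ell\,\ip{b_p}1\,(t_p-\E_pt').
\]
This holds for two different values of $\ell$, so both sides vanish. Finally, $b'/\kappa=b_q$.
\end{proof}

\subsection{Matching the units: the rectifier case}
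The hidden states are now unbounded, so \eqref{sand1} is not available. We instead switch off all neurons except those near a given $y$. In the limit, neuron $y$ becomes a network with one hidden layer.

\begin{prop}\label{matchR}
There are a Borel set $X_1\subset X$ and Borel maps $q:X_1\to P$, $\kappa:X_1\to(0,\infty)$, with $b'=\kappa b_q$ and $y'=y_q$, such that the image of $\kappa\,\Pi|_{X_1}$ under $q$ is $dp$. Let $\E_p$ denote expectation under $\kappa\,\Pi|_{X_1}$ conditioned on $q=p$. Then, for a.e.\ $p$,
\[
\E_p[\theta'/\kappa]=\theta_p,\qquad\text{and}\qquad \E_p\kappa^{-2}\le1\ \text{ if }V>0 .
\]
\end{prop}
\begin{proof}
\emph{Step 1: comparison with shallow networks.} Write $\Pi=\int_Y\Pi^y\,dy$, where $\Pi^y$ has mass $T$ and is carried by $\{y'=y\}$. Put
\[
G'_y(x)=\int\sigma(a'+\ip{b'}x)\,d\Pi^y,\qquad G_y(x)=\int_0^T\sigma(a_{(y,t)}+\ip{b_{(y,t)}}x)\,dt .
\]
The function $\sigma$ is nonnegative and $1$-Lipschitz. Hence $0\le\zeta_k(y,t)\le\zeta_k(y,T)$, and
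\[
\Big|\zeta_k(y,T)-\int_0^T\sigma\big(a_k(y,t)+\ip{b_k(y,t)}x\big)\,dt\Big|\le|O_k(x)|\int_0^T|b_k(y,t)|\,dt .
\]
Test against nonnegative continuous functions of $y$, let $k\to\infty$, and compare with the same inequality for $\theta$. This gives
\begin{equation}\label{shallow}
|G'_y(x)-G_y(x)|\le C_y|O(x)|,\qquad C_y=\int r\,d\Pi^y+\int_0^T|b_{(y,t)}|\,dt .
\end{equation}
The function $C_y$ is integrable. For a.e.\ $y$, \eqref{shallow} holds on a countable dense set of $x$, and so by continuity for all $x$.

\emph{Step 2: isolating a neuron.} Cut $Y$ into $2^j$ equal intervals $I$. For each of them, use $(N_1)$ to choose $x_I$ with
\[
\big\|\B x_I+j\,1_{\{y_p\notin I\}}\big\|\le2^{-j}.
\]
Put $x_j(y)=x_I$ for $y\in I$. Then $\int\ip{b_p}{x_j(y_p)}^2dp\le2^{-j}$, which is summable. After shrinking $P_0$ by a null set,
\begin{equation}\label{quiet}
\ip{b_p}{x_j(y_p)}\to0\qquad\text{for all }p\in P_0 .
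\end{equation}
For a.e.\ $y$ this convergence also holds in $L^2(0,T)$. For any $v\in H$, \eqref{e2} gives
\[
|O(x_I+v)|\le C\Big(2^{-j}+\|\sigma(a+\B v-j)\|+\|\sigma(a+\B v)1_{\{y_p\in I\}}\|\Big),
\]
which tends to zero uniformly in $I$. By \eqref{shallow}, for a.e.\ $y$,
\begin{equation}\label{iso}
G'_y(x_j(y)+v)\to G_y(v)\qquad\text{for all }v\in H .
\end{equation}

Let $X_1$ be the set of $\omega$ for which $b'=\kappa b_q$ with $\kappa\ne0$, $q\in P_0$ and $y_q=y'$. By \eqref{noclone}, $X_1$ is Borel and $q,\kappa$ are Borel functions on it.

\emph{Step 3: identifying the shallow network.} Fix $y$ outside the exceptional null sets, and put $c_j=a'+\ip{b'}{x_j(y)}$. We apply the compactness theorem for Young measures \cite{Va}. It gives a subsequence and a measure $\widetilde\Pi$ on $X\times[-\infty,\infty]$, with first marginal $\Pi^y$, such that
\[
\int F(\omega,c_j(\omega))\,d\Pi^y\to\int F(\omega,c)\,d\widetilde\Pi
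\]
for every $F$ that is measurable in $\omega$, continuous in $c$, and dominated by a function in $L^1(\Pi^y)$. By \eqref{quiet}, $c=a'$ a.e.\ over $X_1$. Since $\sigma(s)\ge s^+$, \eqref{iso} with $v=0$ shows that $c<+\infty$ a.e.

The function $\sigma(c+\ip{b'}v)-\sigma(c)$ is bounded by $r|v|$. It extends continuously to $c=\pm\infty$ and vanishes at $c=-\infty$. Thus \eqref{iso} gives
\[
\int_U\big[\sigma(c+\ip{b'}v)-\sigma(c)\big]d\widetilde\Pi=G_y(v)-G_y(0),\qquad U=\{c\in\R,\ b'\ne0\}.
\]
Choose $w$ with $\ip{b'}w\ne0$ a.e.\ on $U$ and $\ip{b_{(y,t)}}w\ne0$ for a.e.\ $t$. Replace $v$ by $v-sw$ and differentiate twice in $s$, in the sense of distributions. Note that
\[
\partial_s^2\big(c-\eta+\ip h{v-sw}\big)^+=|\ip hw|\,\delta_{s_0},\qquad s_0=\frac{c-\eta+\ip hv}{\ip hw}.
\]
Consider two finite measures on $\R\times H$, namely the images of
\begin{align*}
&|\ip{b'}w|\,\widetilde\Pi|_U\otimes\mathbb P&&\text{under}\quad(c-\eta,\,b')/\ip{b'}w,\\
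&|\ip{b_{(y,t)}}w|\,dt\otimes\mathbb P&&\text{under}\quad(a_{(y,t)}-\eta,\,b_{(y,t)})/\ip{b_{(y,t)}}w .
\end{align*}
We have shown that they have the same projection along every vector $(1,v)$. The multiples of these vectors are dense in $\R\times H$, so the characteristic functionals agree and the measures are equal.

In particular, almost every point of $U$ lies over $X_1$. Hence we may replace $\widetilde\Pi|_U$ by $\Pi^y|_{X_1}$, and $c$ by $a'$. By \eqref{noclone} the $H$ component determines $q$, so the factors $\ip{b_q}w$ can be cancelled. Integrating in $y$, we find that
\begin{equation}\label{laws}
\begin{gathered}
\text{the image of }|\kappa|\,\Pi|_{X_1}\otimes\mathbb P\text{ under }\big(q,(a'-\eta)/\kappa\big)\\
\text{equals the image of }dp\otimes\mathbb P\text{ under }(p,\,a_p-\eta).
\end{gathered}
\end{equation}

\emph{Step 4: the sign of $\kappa$.} Choose $v_j$ with $\|\B v_j+j\|\le2^{-j}$. Then $\B v_j\to-\infty$ a.e.\ and $\|\sigma(a+\B v_j)\|\to0$. Integrating \eqref{shallow} in $y$ and using \eqref{e2}, we get
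\[
\int\sigma(a'+\ip{b'}{v_j})\,d\Pi\to0 .
\]
By \eqref{laws}, the image of $\Pi|_{X_1}$ under $q$ is absolutely continuous. So the integrand tends to $+\infty$ a.e.\ on $X_1\cap\{\kappa<0\}$. By Fatou's lemma this set is null, and we remove it. Now disintegrate \eqref{laws} over $p$ and apply Lemma \ref{mom}.
\end{proof}

\subsection{The norm inequality}
Define $\Psi:X\to\R\times H$ by
\[
\Psi=\theta_q/\kappa\quad\text{(sigmoid case)},\qquad \Psi=\theta_q\,1_{X_1}\quad\text{(rectifier case)}.
\]
We claim that
\begin{equation}\label{calib}
\int|\Psi|^2d\Pi\le R(\theta),\qquad\int\ip{\theta'}{\Psi}\,d\Pi=R(\theta).
\end{equation}
In the sigmoid case the first integral is $\int|\theta_p|^2\,\E_p\kappa^{-2}dp$. For a rectifier with $V>0$ it is $\int|\theta_p|^2\,\E_p\kappa^{-1}dp$. Both are at most $R(\theta)$, by Propositions \ref{matchS} and \ref{matchR}. For the ReLU, $(N_3)$ and $y_q=y'$ bound it by $\int\varrho(y')^2d\Pi=R(\theta)$. In every case the second integral equals $\int\ip{\E_p[\theta'/\kappa]}{\theta_p}\,dp=R(\theta)$. This proves \eqref{calib}.

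Expanding the square and using \eqref{budget}, we obtain
\[
\int|\theta'-\Psi|^2d\Pi+\int(r^2-|b'|^2)\,d\Pi\le\int(a'^2+r^2)\,d\Pi-R(\theta)\le0 .
\]
Thus $r=|b'|$ and $\theta'=\Psi$ a.e. Comparison with $b'=\kappa b_q$ gives $\kappa=1$. In the rectifier case it follows that $\Pi(X_1)=T$, so $X_1$ has full measure. We have proved the following.

\begin{prop}\label{pure}
In both cases $\theta'=\theta_q$ and $r=|b'|$ hold $\Pi$-a.e., and the image of $\Pi$ under $q$ is $dp$.
\end{prop}

\subsection{The positions of the units}
The limit consists of exactly the units of $\theta$, but unit $q$ is placed at $(y',t')$. It remains to prove that $q=(y',t')$.

For $\phi\in L^2(P)$ consider the following two equations in $C([0,T];H)$, tested against all $g\in H$:
\begin{align}
\ip{\zeta'(t)}g&=\int_{\{t'<t\}}g(y')\,\sigma(u')\,d\Pi,& u'&=\phi(q)+\ip{b_q}{\zeta'(t')},\label{rel}\\
\ip{\zeta(t)}g&=\int_{\{t_p<t\}}g(y_p)\,\sigma(u(p))\,dp,& u(p)&=\phi(p)+\ip{b_p}{\zeta(t_p)}.\label{true}
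\end{align}
For $\phi=a+\B x$, equation \eqref{true} is \eqref{fw} with $\tau=0$.

\begin{lem}\label{same}
Both equations have unique solutions, which are Lipschitz functions of $\phi\in L^2(P)$. For every $\phi$ we have $\ip1{\zeta'(T)}=\ip1{\zeta(T)}$ in the sigmoid case, and $\zeta'(T)=\zeta(T)$ in the rectifier case.
\end{lem}
\begin{proof}
Let $d$ be the difference of two solutions of \eqref{rel} with data $\phi,\tilde\phi$. By the Cauchy--Schwarz inequality,
\[
|d(t)|^2\le C\|\phi-\tilde\phi\|^2+C\int_{\{t'<t\}}|b_q|^2|d(t')|^2\,d\Pi .
\]
The $t'$ marginal of $|b_q|^2\Pi$ is finite and absolutely continuous. Gronwall's inequality gives uniqueness and the Lipschitz bound, and the same argument applies to \eqref{true}. By $(N_1)$ it now suffices to prove existence and equality of the outputs for $\phi=a+\B x$.

Let $Q_n$ be the projection onto the span of $e_1,\dots,e_n$. By \eqref{e2}, $\zeta_k(\cdot\,;x)$ is bounded in $C^{1/2}([0,T];H)$. Along a subsequence there is $\zeta'\in C^{1/2}([0,T];H)$ such that $Q_n\zeta_k\to Q_n\zeta'$ uniformly for each $n$. Since $r=|b'|$ holds $\Pi$-a.e.,
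\[
\int|b_k-Q_nb_k|\,dp=\int\sqrt{r^2-|Q_nb'|^2}\,d\Pi_k\ \longrightarrow\ \int|b'-Q_nb'|\,d\Pi ,
\]
and the last integral tends to zero as $n\to\infty$. It follows that $\ip{b_k(p)}{\zeta_k([t_p])-\zeta'(t_p)}\to0$ in $L^1(P)$. For $g\in C(\overline Y)$ we therefore have
\[
\ip{\zeta_k(t)}g=\int_{\{t'<t\}}g(y')\,\sigma\big(a'+\ip{b'}{x+\zeta'(t')}\big)d\Pi_k+o(1).
\]
In the limit, $\zeta'$ solves \eqref{rel}. The outputs agree because $\zeta_k(T)\rightharpoonup\zeta'(T)$ and $O_k(x)\to O(x)$.
\end{proof}

\begin{prop}\label{pos}
We have $q=(y',t')$ $\Pi$-a.e.
\end{prop}
\begin{proof}
\emph{Rectifier case.} We already know that $y_q=y'$. Fix $\phi$, and let $u',u$ be given by \eqref{rel} and \eqref{true}. For $\chi\in L^\infty(P)$ and an interval $I\subset Y$, apply Lemma \ref{same} to $\phi+\chi1_{\{y_p\in I\}}$ and integrate the outputs over $I$. The perturbation changes $\zeta'$ and $\zeta$ by at most $C|I|^{1/2}$. Hence
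\[
\Big|\int_{\{y'\in I\}}\sigma(u'+\chi(q))\,d\Pi-\int_{\{y_p\in I\}}\sigma(u+\chi)\,dp\Big|\le C|I|^{1/2}\int_{\{y_p\in I\}}|b_p|\,dp .
\]
Summing over finer and finer partitions of $Y$ gives $\int\sigma(u'+\chi(q))\,d\Pi=\int\sigma(u+\chi)\,dp$.

Take $\chi=s$ on a set $A$ and $\chi=-n$ off $A$, and let $n\to\infty$. We obtain $\E_p\,\sigma(u'+s)=\sigma(u(p)+s)$ for a.e.\ $p$ and all $s$. Differentiating twice in $s$ shows that $u'-\eta$ has the conditional law of $u(p)-\eta$. By Lemma \ref{mom}, $u'=u(q)$ a.e.

Now let $\psi\in L^\infty(Y)$ and choose $\phi(p)=\psi(y_p)-t_p\ip{b_p}{\sigma(\psi)}$. Then $\zeta(t)=t\sigma(\psi)$ and $u(p)=\psi(y_p)$ solve \eqref{true}. So $u'=\psi(y')$, and \eqref{rel} gives $\zeta'(t)=t\sigma(\psi)$. Therefore
\[
0=u'-u(q)=(t'-t_q)\ip{b_q}{\sigma(\psi)}\qquad\Pi\text{-a.e.}
\]
Countably many functions $\sigma(\psi)$ span a dense subspace of $H$, and $b_q\ne0$. Hence $t'=t_q$.

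\emph{Sigmoid case.} For $m\in L^2(P)$ define $\zeta'_m$ and $\zeta_m$ by
\[
\ip{\zeta'_m(t)}g=\int_{\{t'<t\}}g(y')\,m(q)\,d\Pi,\qquad \zeta_m(y,t)=\int_0^tm(y,s)\,ds .
\]
First let $m=\sigma_+$ on a set $E\subset P$ and $m=\sigma_-$ off $E$. Apply Lemma \ref{same} with $\phi=s$ on a set $A$, $\phi=n$ on $E\setminus A$, and $\phi=-n$ elsewhere. The states are bounded by $K$. So, as $n\to\infty$, we have $\sigma(u')\to m(q)$ on $\{q\notin A\}$ and $\sigma(u)\to m$ off $A$. Asymptotically, $\zeta'$ and $\zeta$ are then within $D\sqrt{T|A|}$ of $\zeta'_m$ and $\zeta_m$, uniformly in $t$. Equality of the outputs gives \eqref{local} with
\[
\kappa=1,\qquad c'=\ip{b_q}{\zeta'_m(t')},\qquad c_p=\ip{b_p}{\zeta_m(t_p)}.
\]
The argument following \eqref{local}, and the last assertion of Lemma \ref{mom}, give
\begin{equation}\label{inter}
\ip{b_q}{\zeta'_m(t')}=\ip{b_q}{\zeta_m(t_q)}\qquad\Pi\text{-a.e.}
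\end{equation}
Both sides are linear and continuous in $m$, and countably many of these two-valued $m$ span a dense subspace. So, outside one null set, \eqref{inter} holds for all $m\in L^2(P)$.

Fix $\omega_0$ outside that set, and put $p=q(\omega_0)$ and $t_0=t'(\omega_0)$. Consider the following functions on $X$:
\[
F=1_{\{t'<t_0\}}\,b_p(y'),\qquad F_0=1_{\{t_q<t_p\}}\,b_p(y_q).
\]
At $\omega_0$, \eqref{inter} says that $\int F\,m(q)\,d\Pi=\int F_0\,m(q)\,d\Pi$ for all $m$. Thus $F_0$ is the orthogonal projection of $F$ onto the functions of $q$. Their squared norms in $L^2(\Pi)$ are $t_p|b_p|^2$ and $t_0|b_p|^2$, respectively, so $t_p\le t_0$.

We have shown that $t_q\le t'$ a.e. Both functions have integral $T^2/2$, and hence $t_q=t'$ a.e. The two norms are then equal, and $F=F_0$ for a.e.\ $\omega_0$.

Finally fix $t<T$. The functions $h\in H$ with $h(y')=h(y_q)$ a.e.\ on $\{t'<t\}$ form a closed subspace. By $F=F_0$, it contains $b_p$ for a.e.\ $p$ with $t_p>t$. By $(N_2)$ it is all of $H$. Taking $h(y)=y$ and letting $t\uparrow T$ gives $y'=y_q$.
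\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{pure} and \ref{pos}, $\theta'=\theta_{(y',t')}$ holds $\Pi$-a.e. For continuous $g:\overline P\to\R\times H$ we get
\[
\int\ip{\theta_k(p)}{g(p)}\,dp=\int\ip{\theta'}{g(y',t')}\,d\Pi_k\to\int\ip{\theta_p}{g(p)}\,dp .
\]
So $\theta_k\rightharpoonup\theta$ in $\Theta$. Since $\limsup\|\theta_k\|\le\|\theta\|$, the convergence is strong.
\end{proof}

\begin{cor}\label{cost}
Let Assumptions 1 and 2 hold.
\begin{itemize}
\item[(i)] If $\tau_k\to0$ and $O^{\tau_k}_{\theta_k}\to O_\theta$ pointwise, then $\liminf R(\theta_k)\ge R(\theta)$.
\item[(ii)] For every $\varepsilon>0$ there are $\delta>0$ and finitely many inputs $x_1,\dots,x_n$ such that
\[
\tau\le\delta,\qquad R(\vartheta)\le R(\theta)+\delta,\qquad\max_i|O^\tau_\vartheta(x_i)-O_\theta(x_i)|\le\delta
\]
imply $\|\vartheta-\theta\|\le\varepsilon$.
\end{itemize}
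\end{cor}
\begin{proof}
A subsequence violating (i) would converge strongly to $\theta$, which is absurd. If (ii) fails, take counterexamples for $\delta=1/k$ and the first $k$ points of a dense sequence in $H$. By \eqref{e1} their outputs converge everywhere, contradicting Theorem \ref{main}.
\end{proof}

\section{The thermodynamic limit of the learning problem}
\subsection{Convergence of trained networks}
Let $\nu$ be the law of a pair $(x,o)$ consisting of an input and a noisy label. We assume that $\nu$ has finite second moment and that
\[
\E[o\,|\,x]=O_\theta(x).
\]
Let $\gamma$ be the law of $x$. The data at stage $k$ form a probability measure $\nu_k$ with
\[
W_2(\nu_k,\nu)\le\delta_k,\qquad 0<\delta_k\to0,
\]
where $W_2$ is the Wasserstein distance. This covers independent samples of growing size, whose empirical measures converge a.s.\ in $W_2$.

Let $N_k,L_k\to\infty$ and $\tau_k=T/L_k$. Let $\Theta_k\subset\Theta$ be the space of networks \eqref{disc} of width $N_k$ and depth $L_k$. The objective is
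\[
J_k(\vartheta)=\int|O^{\tau_k}_\vartheta(x)-o|^2\,d\nu_k+\lambda_kR(\vartheta),\qquad\vartheta\in\Theta_k ,
\]
with $\lambda_k>0$. It is continuous and coercive, so it has a minimizer. Let $\bar\theta_k$ be the orthogonal projection of $\theta$ onto $\Theta_k$, and put
\[
\varepsilon_k=\|\bar\theta_k-\theta\|+\tau_k .
\]
Then $\varepsilon_k\to0$, and $\varepsilon_k=O(N_k^{-1}+L_k^{-1})$ for Lipschitz coefficients. We require
\begin{equation}\label{sched}
\lambda_k\to0,\qquad\varepsilon_k^2/\lambda_k\to0,\qquad\lambda_k(\log\delta_k)^2\to\infty .
\end{equation}
Every sequence $\lambda_k$ that tends to zero slowly enough satisfies \eqref{sched}. No relation between width, depth and sample size is imposed.

\begin{thm}\label{learn}
Let Assumptions 1 and 2 and \eqref{sched} hold, and let $\gamma$ have full support in $H$. Let $\theta_k\in\Theta_k$ minimize $J_k$, or more generally satisfy $J_k(\theta_k)\le J_k(\bar\theta_k)+o(\lambda_k)$. Then
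\[
\|\theta_k-\theta\|\to0,\qquad\sup_{x\in H}\ \sup_{0\le t\le T}\frac{|\zeta^{\tau_k}_{\theta_k}(t;x)-\zeta_\theta(t;x)|}{1+|x|}\to0 .
\]
\end{thm}
\begin{proof}
Let $\widehat{\mathcal E}_k(\vartheta)$ be the integral in $J_k$, and let $\mathcal E_k(\vartheta)$ be the same integral against $\nu$. Since the noise is centered,
\[
\mathcal E_k(\vartheta)=\mathcal E_*+\int|O^{\tau_k}_\vartheta-O_\theta|^2d\gamma,\qquad\mathcal E_*=\int|O_\theta(x)-o|^2d\nu .
\]
By \eqref{e1}, the function $|O^{\tau_k}_\vartheta(x)-o|$ is Lipschitz in $(x,o)$ with constant $e^{C\|\vartheta\|}$. Coupling $\nu_k$ and $\nu$ gives
\begin{equation}\label{wass}
\big|\widehat{\mathcal E}_k(\vartheta)^{1/2}-\mathcal E_k(\vartheta)^{1/2}\big|\le e^{C\|\vartheta\|}\delta_k .
\end{equation}
By \eqref{sched}, $\delta_k^{1/2}=o(\lambda_k)$. Using \eqref{e3}, \eqref{wass} and $\|\bar\theta_k\|\le\|\theta\|$, we get
\[
J_k(\theta_k)\le J_k(\bar\theta_k)+o(\lambda_k)\le\mathcal E_*+\lambda_kR(\theta)+o(\lambda_k).
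\]
In particular, $\widehat{\mathcal E}_k(\theta_k)$ is bounded, and $\|\theta_k\|\le C\lambda_k^{-1/2}=o(|\log\delta_k|)$. For $\vartheta=\theta_k$ the right side of \eqref{wass} is therefore eventually at most $\delta_k^{1/2}$. Hence
\[
\int|O^{\tau_k}_{\theta_k}-O_\theta|^2d\gamma+\lambda_kR(\theta_k)\le\lambda_kR(\theta)+o(\lambda_k).
\]
It follows that $\limsup R(\theta_k)\le R(\theta)$ and that the outputs converge in $L^2(\gamma)$. They are uniformly Lipschitz by \eqref{e1}, so they converge at every point of the support of $\gamma$. Theorem \ref{main} and \eqref{e3} finish the proof.
\end{proof}

Along a subsequence the trained coefficients converge almost everywhere. This is the kind of convergence assumed in \cite[Theorems 2.1 and 2.2]{LM}.

\subsection{Bounded weights and localized data}
Full support can be dropped if the penalty is combined with a pointwise bound on the weights, of the kind used in \cite[Section 4.2]{LM}. The inputs may then be confined to an arbitrarily small compact set.

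\begin{thm}\label{box}
Let $\sigma$ be $\tanh$, the logistic function or the softplus. Suppose that $|b(y,z,t)|\le\beta$ a.e., and impose the same bound on $\theta_k$ and in the minimization of $J_k$. Then Theorem \ref{learn} remains true if the support of $\gamma$ merely contains a convex set $S$ whose affine hull is dense in $H$.
\end{thm}
\begin{proof}
The cell averages $\bar\theta_k$ satisfy the constraint. So the previous proof gives $\limsup R(\theta_k)\le R(\theta)$, and
\[
\Delta_k:=O^{\tau_k}_{\theta_k}-O^{\tau_k}_{\bar\theta_k}\to0\quad\text{on }S .
\]
Each of the three activations extends holomorphically to the strip $|\operatorname{Im}s|\le1$, with bounded derivative. For complex inputs, \eqref{disc} gives $|\operatorname{Im}z_{l+1}|\le(1+C\beta\tau)|\operatorname{Im}z_l|$ in the norm of $H$, as long as $\beta|\operatorname{Im}z_l|\le1$. Thus $\Delta_k$ is holomorphic for $|\operatorname{Im}x|<\beta^{-1}e^{-C\beta T}$. As in \eqref{e2}, it is locally bounded there, uniformly in $k$.

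Let $x_0,x_1\in S$ and let $h_k$ be unit vectors in the output space. The functions
\[
s\mapsto\ip{\Delta_k(x_0+s(x_1-x_0))}{h_k}
\]
are holomorphic and locally uniformly bounded on a fixed strip. They tend to zero on $[0,1]$, and by Vitali's theorem on all of $\R$. As the $h_k$ are arbitrary, $\Delta_k\to0$ on the line through $x_0$ and $x_1$.

Since $S$ is convex, these lines cover its affine hull. By \eqref{e1}, $\Delta_k\to0$ on $H$. Now apply \eqref{e3} and Theorem \ref{main}.
\end{proof}

\subsection{The role of the regularizer}
The hypothesis $\limsup R(\theta_k)\le R(\theta)$ cannot be weakened to boundedness, even if all hidden states are observed.

\begin{prop}\label{fail}
Let $\sigma=\tanh$ and $\theta\in\Theta$. There is a bounded sequence $\theta_k=(a_k,2b)$ in $\Theta$ such that $\theta_k\rightharpoonup2\theta$, while $\zeta_{\theta_k}(\cdot\,;x)\to\zeta_\theta(\cdot\,;x)$ in $C([0,T];H)$ for every $x$.
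\end{prop}
\begin{proof}
Here $\eta$ has characteristic function $(\pi s/2)/\sinh(\pi s/2)$. Let $\xi$ be independent of $\eta$, with density $1/(\pi\cosh s)$. Its characteristic function is $1/\cosh(\pi s/2)$. By the doubling formula for $\sinh$, the variable $(\eta+\xi)/2$ has the law of $\eta$. This classical identity means that
\[
\E\tanh(2v-\xi)=\tanh v\qquad(v\in\R).
\]
Realize $\xi$ as a $1$-periodic function and put $a_k(y,t)=2a(y,t)-\xi(kt)$. Since $\xi$ is centered and square integrable, $\theta_k\rightharpoonup2\theta$.

Let $u$ be given by \eqref{fw} for $\theta$ and $\tau=0$. By periodic averaging, first for step functions $u$ and then by approximation,
\[
d_k(y,t)=\int_0^t\big[\tanh(2u(y,s)-\xi(ks))-\tanh u(y,s)\big]\,ds\to0\quad\text{in }C([0,T];H).
\]
Gronwall's inequality gives $\sup_t|\zeta_{\theta_k}(t)-\zeta_\theta(t)|\le C\sup_t|d_k(t)|$.
\end{proof}

\begin{rem}
Our results give no rate, and Corollary \ref{cost}(ii) is not uniform on bounded sets of $\theta$. To see this, take $\sigma=\tanh$ and $\theta^0\ne0$ with $\theta^0(y,T-t)=-\theta^0(y,t)$. The flow retraces its path, so $O_{\theta^0}=0$. By Proposition \ref{gen} there are nondegenerate networks arbitrarily close to $\theta^0$. The zero network fits them arbitrarily well on bounded sets of inputs, yet stays far from them in $\Theta$.
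\end{rem}

\begin{rem}
The theorems concern data generated by \eqref{pde}, with a fixed output layer and a fixed horizon $T$. They do not assert that gradient descent reaches the required value of $J_k$. The proof uses a finite limit of $\sigma$ at one end, and a centered $\eta$ of finite variance. It does not cover the leaky ReLU, the ELU or the arctangent.
\end{rem}

\end{document}
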